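# Nonnormality Can Improve the Worst-Case Rate of Real GMRES(m) Exponentially

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the worst-case reduction of the residual in one cycle of GMRES(m) for a real matrix with that for a real normal matrix having the same eigenvalues. Initial vectors are real and the arithmetic is exact. We show that one cycle for a nonnormal matrix can be worth exponentially many cycles, in $m$, for the normal matrix, and that no faster growth in $m$ is possible. We also give examples, with $m$ of order $q^2\log q$, in which $O(q^2)$ cycles reduce every residual by a fixed factor, while the normal matrix needs a number of cycles exponential in $q$ for some residuals.

**Keywords:** GMRES, restarting, nonnormal matrices, worst-case convergence.

**AMS(MOS) classifications:** 65F10, 15A60

## 1. Introduction.

The GMRES method of Saad and Schultz [12] solves a nonsingular system $Ax=b$ by minimizing the residual over a Krylov space. It is usually restarted after each cycle of $m$ steps, and is then called GMRES(m). Throughout this paper the arithmetic is exact and the matrices are real. The vectors are real except in section 6.

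Strikwerda and Stodder [13] characterized the matrices for which GMRES(m) can stall. For all other matrices they proved an estimate of the form

$$\|r^k\|\le \psi^k\|r^0\| \quad\text{for all } r^0 \text{ and all } k, \tag{1.1}$$

where $r^k$ is the residual after $k$ cycles and $\psi<1$. By the convergence factor $\psi_m(A)$ we mean the smallest $\psi$ for which (1.1) holds.

They also proposed two causes for the failure of the method: eigenvalues that surround the origin, and departure from normality. The effect of the eigenvalues is measured by the convergence factor $\delta_m(A)$ of a normal matrix with the same eigenvalues as $A$. If nonnormality were only a second source of difficulty, we would always have $\psi_m(A)\ge\delta_m(A)$. This is plausible, since the norm of a polynomial in $A$ is at least its spectral radius.

In this paper we show that the inequality is false, and we determine the order of growth of its failure. For every $m\ge3$ there is a matrix with $0<\delta_m(A)<1$ and

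$$\psi_m(A)<\delta_m(A)^{S},\qquad S=(4/3)^{\lfloor (m-1)/2\rfloor}.$$

Thus one cycle for $A$, from any initial vector, achieves more than $S$ worst-case cycles for the normal matrix. In the other direction, no matrix satisfies this inequality with $S=23^{m+1}$.

The gain can turn an exponential number of cycles into a polynomial number. For every integer $q\ge 2$ and every $m\ge 6q^2\log(50q)$ we construct a matrix for which $6000q^2$ cycles reduce every residual by the factor $e$. For each normal matrix with the same eigenvalues, some residual requires more than $e^{2q}/(10q)$ cycles.

Several earlier results concern these quantities. Greenbaum, Pták, and Strakoš [6] showed that a nonnormal matrix can be arbitrarily bad for GMRES whatever its eigenvalues. Greenbaum and Trefethen [7] introduced the ideal GMRES bound $\min\|p(A)\|$, taken over polynomials of degree at most $m$ with $p(0)=1$. It is never smaller than $\delta_m(A)$, and it equals $\psi_m(A)$ for normal matrices [5], [8].

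The closest work is that of Faber, Joubert, Knill, and Manteuffel [2], Toh [14], and Faber, Liesen, and Tichý [3], who found matrices for which $\psi_m(A)$ is below the ideal bound. To be below $\delta_m(A)$ is a stronger requirement. The examples of [14] and their extensions in [3] have only the eigenvalues $\pm1$, so for them $\delta_m(A)=0$ when $m\ge2$.

Section 2 describes the convergence factor and the normal case. The basic construction is in section 3, and it is applied to two families of examples in section 4. Limits on the speedup are proved in section 5. In section 6 we show that the exponential speedup requires real vectors.

## 2. The Convergence Factor of GMRES(m).

Let $A$ be a real nonsingular $N\times N$ matrix with spectrum $\Lambda$. Let $\mathcal P_m$ be the set of real polynomials of degree at most $m$ with $p(0)=1$. A cycle of GMRES(m) replaces the residual $r$ by the shortest of the vectors $p(A)r$ with $p\in\mathcal P_m$. We set

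$$\psi_m(A)=\max_{\|v\|=1}\ \min_{p\in\mathcal P_m}\|p(A)v\|,\qquad \delta_m(A)=\min_{p\in\mathcal P_m}\ \max_{\lambda\in\Lambda}|p(\lambda)| .$$

The first is the best constant in (1.1), and GMRES(m) can stall exactly when $\psi_m(A)=1$. The rest of this section collects known facts, see [5], [8], and [9], in the form we need.

Suppose that $\delta=\delta_m(A)$ is positive. Then $\Lambda$ has more than $m$ points, so $\max_\Lambda|p|$ is a norm on the real polynomials of degree at most $m$. The dual unit ball is the convex hull of the functionals $p\mapsto\operatorname{Re}(s\,p(\lambda))$ with $|s|=1$, $\lambda\in\Lambda$, and $\operatorname{Im}\lambda\ge0$. The functional $p\mapsto\delta p(0)$ is on its boundary. By Carathéodory's theorem, every real $p$ of degree at most $m$ satisfies

$$\delta\,p(0)=\sum_{j=1}^d w_j\operatorname{Re}\big(s_j\,p(\lambda_j)\big), \tag{2.1}$$

with fixed data such that $d\le m+1$, $w_j>0$, $\sum w_j=1$, and $|s_j|=1$.

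If $p_*$ attains the minimum that defines $\delta$, then (2.1) forces $p_*(\lambda_j)=\delta\bar s_j$. So terms with the same $\lambda_j$ can be combined, and we take the $\lambda_j$ to be distinct.

Now let $B$ be a real normal matrix with spectrum $\Lambda$. Choose a vector of length $\sqrt{w_j}$ in an invariant line or plane belonging to $\lambda_j$, and let $v$ be the sum of these orthogonal vectors. Then

$$\|p(B)v\|^2=\sum_j w_j|p(\lambda_j)|^2$$

for all real $p$. By (2.1) this is at least $\delta^2$ on $\mathcal P_m$, with equality for $p_*$. The vector $p_*(B)v/\delta$ has the same form as $v$. Hence $\psi_m(B)=\delta$, and the initial residual $v$ gives

$$\|r^k\|=\delta^k\|r^0\|\quad\text{for all } k. \tag{2.2}$$

Finally, suppose that $\Lambda$ consists of exactly $m+1$ points $\lambda_1,\dots,\lambda_{m+1}$. Lagrange interpolation gives

$$p(0)=\sum_j u_j\,p(\lambda_j),\qquad u_j=\prod_{i\ne j}\frac{\lambda_i}{\lambda_i-\lambda_j}, \tag{2.3}$$

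for $p$ of degree at most $m$. We call the $u_j$ the *weights* of the eigenvalues. Their sum is 1. The best choice in (2.3) makes $p(\lambda_j)$ proportional to $\bar u_j/|u_j|$, and so

$$\delta_m(A)=\Big(\sum_j|u_j|\Big)^{-1}. \tag{2.4}$$

## 3. A Class of Nonnormal Matrices.

To do better than $\delta_m(A)$, GMRES(m) must use polynomials that depend on the residual in an essential way. Our vectors will be real functions that change sign, so that each of them has a zero. Moving this zero multiplies the function by a factor with a pole. We choose the inner product so that the move hardly changes the norm, although the factor may be large.

Let $N$ be even and $m=N-1$. Let $\lambda_1,\dots,\lambda_N$ be distinct nonzero numbers, closed under conjugation, and define $j'$ by $\lambda_{j'}=\bar\lambda_j$. We call a list $(z_j)$ *symmetric* if $z_{j'}=\bar z_j$ for all $j$. The weights form a symmetric list.

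We choose a second symmetric list $\theta_1,\dots,\theta_N$ of complex numbers that are distinct modulo $\pi$, and call them the *nodes*. They need have no other relation to the eigenvalues. The function

$$\omega(\theta)=\sum_{j=1}^N u_j\cot(\theta_j-\theta) \tag{3.1}$$

is real for real $\theta$. Let $\omega_*$ be the infimum of $|\omega(\theta)|$ over the real $\theta$ that are not poles.

**Theorem 3.1.** *For such eigenvalues and nodes, and for each $L>0$, there is a real $N\times N$ matrix $A$ with eigenvalues $\lambda_1,\dots,\lambda_N$ such that*

$$\psi_m(A)\le\frac{\coth L}{\sqrt{1+\omega_*^2}} .$$

Proof.

Let $X$ be the real space of dimension $N$ spanned by $\cos \ell\theta$ and $\sin \ell\theta$ for $\ell=1,3,\dots,N-1$. We give it the Euclidean norm defined by

$$\|y\|^2=\frac1\pi\int_0^\pi|y(\theta+iL)|^2\,d\theta .$$

For $y\in X$ the function $e^{i(N-1)\theta}y(\theta)$ is a polynomial of degree at most $N-1$ in $e^{2i\theta}$. So $y$ is determined by its values at the nodes. These values form a symmetric list, and the symmetric lists form a real space of dimension $N$. We can therefore define a linear map $A$ on $X$ by

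$$(Ay)(\theta_j)=\lambda_j\,y(\theta_j),\qquad j=1,\dots,N .$$

Its matrix in an orthonormal basis is real and has the eigenvalues $\lambda_j$.

Let $y\in X$. Since $y$ is real on the real axis and $y(\theta+\pi)=-y(\theta)$, it has a real zero $\theta_0$. If $\theta_0$ is congruent to a node $\theta_j$, then $\lambda_j$ is real, and the polynomial $\prod_{i\ne j}(1-z/\lambda_i)$ in $\mathcal P_m$ gives the residual zero.

Otherwise, for real $\gamma$, set

$$g(\theta)=\frac{\sin(\theta-\theta_0+\gamma)}{\sin(\theta-\theta_0)}=\cos\gamma+\sin\gamma\,\cot(\theta-\theta_0).$$

The quotient $y(\theta)/\sin(\theta-\theta_0)$ is a real trigonometric polynomial with even frequencies at most $N-2$. Hence $gy$ is in $X$. For real $t$ we have $\sinh L\le|\sin(t+iL)|\le\cosh L$, and therefore

$$\|gy\|\le\coth L\,\|y\| .$$

Let $p$ be the polynomial of degree at most $m$ with $p(\lambda_j)=g(\theta_j)$ for all $j$. It is real because the data are symmetric. We have $p(A)y=gy$, since the two sides are in $X$ and agree at the nodes. By (2.3),

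$$p(0)=\sum_j u_j\,g(\theta_j)=\cos\gamma+\omega(\theta_0)\sin\gamma .$$

We choose $\gamma$ so that $p(0)=\sqrt{1+\omega(\theta_0)^2}$. Then $p/p(0)$ is in $\mathcal P_m$ and gives the stated bound. ∎

By (2.4) and Theorem 3.1, we should look for weights with $\sum|u_j|$ close to 1 and nodes for which $\omega$ stays away from zero. In our examples one weight is small and negative and the others are positive. The next theorem allows us to choose the weights first and the eigenvalues afterward. Its proof is the standard construction of a differential with prescribed residues by gluing cylinders, see [4], carried out with a reflection symmetry.

**Theorem 3.2.** *Let $0<\eta<c$, let $c_1,\dots,c_n$ be positive, and suppose that $c-\eta+2\sum c_j=1$. Then there are $N=2n+2$ distinct nonzero eigenvalues, consisting of two real numbers with weights $-\eta$ and $c$, and $n$ nonreal conjugate pairs with weights $c_j,c_j$.*

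Proof.

By an upper or lower cylinder of circumference $\ell$ we mean the half plane $\operatorname{Im}\zeta\ge0$ or $\operatorname{Im}\zeta\le0$ modulo $\ell$. Take lower cylinders of circumferences $1$ and $\eta$, and upper cylinders of circumferences $c,c_1,c_1,\dots,c_n,c_n$. Cut their boundaries into segments as follows.

The boundary of the lower cylinder of circumference 1 is cut into consecutive segments of lengths
$$c_n,\dots,c_1,\ c-\eta,\ c_1,\dots,c_n,$$
with the middle one centered at $\zeta=0$. The boundary of the upper cylinder of circumference $c$ is cut into a segment of length $c-\eta$, centered at $0$, and a segment of length $\eta$. Each remaining boundary is cut at one point.

Glue corresponding segments by translations, and add a point at the infinite end of each cylinder. This gives a compact connected Riemann surface with $N+1$ faces, $N$ edges, and $V\ge1$ vertices. Its Euler characteristic $V+1$ is at most 2. Thus $V=1$ and the surface is a sphere.

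The differential $\Omega=2\pi i\,d\zeta$ has simple poles at the added points. The residue is the circumference for an upper cylinder and minus the circumference for a lower one. There are no other poles, and there is no zero except at the vertex.

The reflection $\zeta\mapsto-\bar\zeta$ of the first cylinder extends to an anticonformal involution of the surface. It exchanges the two cylinders in each pair, and it fixes the vertex and the other three poles. Since it has fixed points, there is a coordinate $z$ in which it is complex conjugation. We may also place the vertex at $z=\infty$ and the end of the first cylinder at $z=0$.

Let $\lambda_1,\dots,\lambda_N$ be the other poles and let $u_j$ be their residues. Then $\Omega$ is a constant multiple of $dz/\big(z\prod(z-\lambda_j)\big)$. If $p$ has degree at most $N-1$, then $p\,\Omega$ is regular at infinity, and the residue theorem gives $p(0)=\sum u_jp(\lambda_j)$. So the $u_j$ are the weights. ∎

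The restriction to $N=m+1$ is easily removed.

**Theorem 3.3.** *Let $A$ be a real nonsingular matrix of order $m+1$ with distinct eigenvalues, let $N>m'>m$, and let $\varepsilon>0$. There is a real nonsingular $N\times N$ matrix $A'$ with*

$$\psi_{m'}(A')\le\psi_m(A)+\varepsilon,\qquad|\delta_{m'}(A')-\delta_m(A)|\le\varepsilon .$$

Proof.

Let $A'$ be the direct sum of $A$ and a diagonal matrix whose entries take exactly the values $R,2R,\dots,(m'-m)R$. Multiplying a polynomial in $\mathcal P_m$ by $\prod_{j=1}^{m'-m}(1-z/(jR))$ annihilates the diagonal block. Hence

$$\psi_{m'}(A')\le(1+\|A\|/R)^{m'-m}\,\psi_m(A).$$

As $R\to\infty$, the weights (2.3) of the old eigenvalues tend to their old values and those of the new eigenvalues tend to zero. The second assertion now follows from (2.4). ∎

## 4. Examples.

We apply the construction in two ways. The first gives a speedup that is exponential in $m$. The second gives explicit bounds for both convergence factors.

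**Example 1.**

If all the weights are positive, the normal matrix stalls. Suppose that $\omega$ then has only one real zero. We can remove that zero by placing a node with a small negative weight on it, and the resulting speedup is the slope of $\omega$ at the zero. Each conjugate pair of nodes can be used to multiply this slope by a fixed factor.

**Theorem 4.1.** *For every $m\ge3$ there is a real nonsingular matrix $A$ of order $m+1$ such that $0<\delta_m(A)<1$ and*

$$\psi_m(A)<\delta_m(A)^S,\qquad S=(4/3)^{\lfloor(m-1)/2\rfloor}.$$

Proof.

We first construct, for each $n\ge0$, a symmetric system of nodes and positive weights with sum 1. The nodes are $\pi/2$ and $n$ nonreal pairs. The function (3.1) will have exactly one zero $\theta_*$ in $(-\pi/2,\pi/2)$, and its slope $D=\omega'(\theta_*)$ will satisfy $D\ge(4/3)^n$, with strict inequality for $n\ge1$.

For $n=0$ we have $\omega(\theta)=\tan\theta$. Suppose that the system has been constructed for some $n$. Since the zero is simple and $|\omega|$ tends to infinity at the ends of the interval, there is $a>0$ with

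$$|\omega(\theta)|\ge a|\theta-\theta_*|\quad\text{for }|\theta|<\pi/2 . \tag{4.1}$$

Add the two nodes $\theta_*+\varepsilon(\pm i-4/5)$, each with weight $\frac32D\varepsilon^2$, and let $\omega_\varepsilon$ be the new sum (3.1). On the real axis the added terms have total modulus at most $3D\varepsilon^2\coth\varepsilon=O(\varepsilon)$. By (4.1), all zeros of $\omega_\varepsilon$ in the interval are within $O(\varepsilon)$ of $\theta_*$.

Write $\theta=\theta_*+\varepsilon(x-4/5)$. As $\varepsilon\to0$,

$$\frac{\omega_\varepsilon(\theta)}{D\varepsilon}\ \longrightarrow\ x-\frac45-\frac{3x}{x^2+1}=\frac{(x-2)\left(x^2+\frac65x+\frac25\right)}{x^2+1}.$$

The convergence is uniform on bounded real intervals, as is that of the derivatives. The only real zero of the limit is $x=2$, and the slope there is $34/25>4/3$. So for small $\varepsilon$ the function $\omega_\varepsilon$ has a single zero, with slope tending to $34D/25$. Dividing the weights by their sum $1+3D\varepsilon^2$ completes the induction.

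Now fix $n\ge1$. Multiply the weights by $1+\eta$, and add the real node $\theta_*$ with weight $-\eta$. The function (3.1) becomes

$$\tilde\omega(\theta)=(1+\eta)\,\omega(\theta)+\eta\cot(\theta-\theta_*).$$

Let $\eta\to0$. For $0<|\theta-\theta_*|\le\eta^{1/3}$ the two terms have the same sign, so

$$\tilde\omega(\theta)^2\ge4\eta\,\omega(\theta)\cot(\theta-\theta_*)=(4D+o(1))\,\eta .$$

On the rest of the interval the first term has modulus at least $a\eta^{1/3}$ and the second is $O(\eta^{2/3})$. Hence $\tilde\omega_*^2\ge(4D+o(1))\eta$.

For small $\eta$, Theorem 3.2 supplies $2n+2$ eigenvalues with these weights. With $m=2n+1$, equation (2.4) gives $\delta_m=1/(1+2\eta)$. For $L$ sufficiently large, depending on $\eta$, Theorem 3.1 gives

$$\frac{\log\psi_m(A)}{\log\delta_m(A)}\ge\frac{\frac12\log(1+\tilde\omega_*^2)-\log\coth L}{\log(1+2\eta)}\ge D-o(1).$$

Since $D>(4/3)^n$, this proves the theorem for odd $m$. The case of even $m$ follows from Theorem 3.3. ∎

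In particular, $\psi_m(A)<\delta_m(A)$ already occurs for GMRES(3) and matrices of order 4. By Theorem 3.3, for $m\ge4$ there are examples of every order $N>m$ with $S=(4/3)^{\lfloor m/2\rfloor-1}$.

**Example 2.**

The first example gives no information on the size of $1-\psi_m(A)$. To keep it large we make $\omega$ behave like $\operatorname{sign}(\theta)|\theta|^\alpha$ near the origin, with a small exponent $\alpha$. We use geometrically spaced nodes and the trapezoidal rule, as is done in the rational approximation of $|x|$, see [11] and [15].

**Theorem 4.2.** *Let $q\ge2$ be an integer and let $N>m\ge6q^2\log(50q)$. There is a real nonsingular $N\times N$ matrix $A$ with*

$$\psi_m(A)<\exp\Big(-\frac1{6000q^2}\Big),\qquad\exp\big(-10qe^{-2q}\big)<\delta_m(A)<1 .$$

Proof.

Set

$$\alpha=\frac1q,\qquad h=\frac{\pi\alpha}{\log(50q)}<\frac12,\qquad\rho_l=e^{lh},\qquad K(\xi)=\operatorname{Re}\frac1{\xi^2e^{i\alpha}-1}.$$

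For $\xi>0$ the modulus of the denominator is at least $|\xi^2-1|$, and also at least $\max(1,\xi^2)\sin\alpha$. Thus

$$|(1-\xi^2)K(\xi)|\le1,\qquad|K(\xi)|\le2q\min(1,\xi^{-2}). \tag{4.2}$$

We first show that

$$h\sum_{l=-\infty}^{\infty}\rho_l^{1+\alpha}K(\rho_l/x)\ge\alpha x^{1+\alpha}\quad\text{for }x>0 . \tag{4.3}$$

For $0<\operatorname{Re}z<2$ and $|\gamma|<\pi/2$ we have

$$\int_0^\infty\frac{\xi^{z-1}\,d\xi}{1+\xi^2e^{2i\gamma}}=\frac{\pi e^{-i\gamma z}}{2\sin(\pi z/2)} .$$

Averaging the cases $\gamma=\pm(\pi-\alpha)/2$ gives

$$M(z)=\int_0^\infty K(\xi)\,\xi^{z-1}d\xi=-\frac{\pi\cos\big((\pi-\alpha)z/2\big)}{2\sin(\pi z/2)} .$$

Since $\alpha\le1/2$,

$$M(1+\alpha)=\frac{\pi\sin\big(\alpha(\pi-1-\alpha)/2\big)}{2\cos(\pi\alpha/2)}\ge\frac\pi2\sin(0.82\alpha)\ge1.2\alpha ,$$

and for real $\tau$ with $|\tau|\ge1$,

$$|M(1+\alpha+i\tau)|\le\frac{\pi\cosh\big((\pi-\alpha)\tau/2\big)}{2\sinh(\pi|\tau|/2)}\le4e^{-\alpha|\tau|/2}.$$

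The function $e^{(1+\alpha)t}K(e^t)$ and its derivatives decay exponentially, so the Poisson summation formula applies. It shows that the left side of (4.3), divided by $x^{1+\alpha}$, equals

$$\sum_{\nu=-\infty}^\infty M\Big(1+\alpha+\frac{2\pi i\nu}h\Big)\,x^{2\pi i\nu/h}\ \ge\ 1.2\alpha-8\sum_{\nu\ge1}(50q)^{-\nu}\ \ge\ \alpha .$$

This proves (4.3).

Next we truncate the sum to $|l|h\le2q$. For $c>0$ we have $h\sum_{lh\ge a}e^{-clh}\le(h+1/c)e^{-ca}$. Together with (4.2), this bounds the sum of the terms with $lh<-2q$ by $4qe^{-2q}$ in modulus. It bounds the sum of the terms with $lh>2q$ by $5qe^{-q}x^2\le2x^2$. With $\eta=5qe^{-2q}<1$ we obtain

$$\eta+2x^2+h\sum_{|l|h\le2q}\rho_l^{1+\alpha}K(\rho_l/x)\ \ge\ \alpha x^{1+\alpha}+qe^{-2q}. \tag{4.4}$$

We specify the nodes through $t_j=\tan\theta_j$. The weights, before normalization, are as follows.

1. The node $t=0$ has weight $-\eta$.
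2. The node $t=\infty$, that is, $\theta=\pi/2$, has weight $2$.
3. For $|l|h\le2q$, each of the four nodes $\pm\rho_le^{\pm i\alpha/2}$ has weight $\frac14h\rho_l^{1+\alpha}/(1+\rho_l^2)$.

These points are distinct and differ from $\pm i$, so they come from a symmetric list of nodes $\theta_j$. Since $\rho_l^{1+\alpha}/(1+\rho_l^2)\le e^{-|l|h/2}$, the sum $U$ of the weights satisfies $1<U<7$. We divide all the weights by $U$.

With $x=\tan\theta$ we have

$$\cot(\theta_j-\theta)=\frac{1+t_jx}{t_j-x}.$$

The function $\omega$ is odd, so it is enough to consider $x>0$. The two real nodes contribute $\eta+2x^2$ to $Ux\,\omega(\theta)$. The mean of $x\cot(\theta_j-\theta)$ over the four nodes of modulus $\rho$ is

$$\operatorname{Re}\frac{x^2(1+\rho^2e^{i\alpha})}{\rho^2e^{i\alpha}-x^2}=x^2+(1+x^2)K(\rho/x)\ \ge\ (1+\rho^2)K(\rho/x),$$

where the inequality is the first part of (4.2). Therefore $Ux\,\omega(\theta)$ is at least the left side of (4.4), and

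$$U\omega(\theta)\ge\frac{x^{1/q}}q+\frac{qe^{-2q}}x .$$

If $x\ge e^{-2q}$ the first term is at least $e^{-2}/q$. Otherwise the second term is at least $q$. Hence $\omega_*\ge1/(52q)$.

The number $N_0$ of nodes is even, and

$$N_0\le16q/h+6<6q^2\log(50q).$$

Theorem 3.2 supplies eigenvalues with the chosen weights. For $m_0=N_0-1$, equation (2.4) gives

$$1<1/\delta_{m_0}=1+2\eta/U<1+10qe^{-2q}.$$

Also, $\frac12\log\big(1+(52q)^{-2}\big)>1/(6000q^2)$. So Theorem 3.1, with $L$ large, gives a matrix of order $N_0$ satisfying the stated inequalities for $m_0$. Since they are strict, Theorem 3.3 extends them to the given $m$ and $N$. ∎

For these matrices $6000q^2$ cycles reduce every real residual by the factor $e$. By (2.2), every real normal matrix with the same eigenvalues has a residual that needs more than $e^{2q}/(10q)$ cycles.

No fixed polynomial can reproduce this behavior, even asymptotically. For every $p\in\mathcal P_m$ the spectral radius of $p(A)$ is at least $\delta_m(A)$.

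## 5. Limits on the Speedup.

We now show that the exponential growth in Theorem 4.1 is the most that can occur. The slow initial vector is found by maximizing a product of linear forms. This idea goes back to Zenger [16], and related extremal problems are used for the plank and polarization problems [1], [10]. The estimate we need for real vectors and complex forms is the following.

**Theorem 5.1.** *Let $w_1,\dots,w_d$ be positive, let $a_1,\dots,a_d$ be complex, and suppose that*

$$\sum_{j=1}^dw_j\log|1+ta_j|\le\tfrac12\log(1+t^2)\quad\text{for all real }t. \tag{5.1}$$

*Then $\sum w_j\operatorname{Re}a_j=0$ and $\sum w_j|a_j|^2\le23^d$.*

Proof.

The first assertion follows by differentiating at $t=0$, where (5.1) is an equality.

For the second, let $b$ be complex and let $\tau$ be a root of largest modulus of $\tau^2-\tau+b^2/4=0$. By Jensen's formula,

$$J(b)=\frac1\pi\int_0^\pi\log|1+b\cos\varphi|\,d\varphi=\log|\tau| .$$

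The product and the sum of the roots show that $|\tau|\ge|b|/2$ and $|\tau|\ge1/2$. Since $1/\tau=1+b^2/(4\tau^2)$, we also have $1/|\tau|\le1+|b|^2$. Thus

$$J(b)\ge\log(|b|/2)\quad\text{and}\quad J(b)\ge-|b|^2 . \tag{5.2}$$

Order the terms so that $|a_1|\le\dots\le|a_d|$, and put $Q_j=\sum_{i\le j}w_i|a_i|^2$. If $a_j\ne0$, set $\sigma=2\sqrt e/|a_j|$ and average (5.1) over $t=\sigma\cos\varphi$. We use the first bound in (5.2) for the terms with $i\ge j$ and the second for those with $i<j$. This gives

$$\tfrac12w_j-\sigma^2Q_{j-1}\le\tfrac14\sigma^2 .$$

Hence $w_j|a_j|^2\le8e\,(Q_{j-1}+\frac14)$, which is also true if $a_j=0$. So

$$Q_j+\tfrac14\le(1+8e)\big(Q_{j-1}+\tfrac14\big),$$

and the result follows because $1+8e<23$. ∎

**Theorem 5.2.** *Let $A$ be a real nonsingular matrix of any order, and let $Q=23^{m+1}$. If $\delta_m(A)>0$, then*

$$\psi_m(A)^{-2}-1\le Q\,\big(\delta_m(A)^{-2}-1\big).$$

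*In all cases $\psi_m(A)\ge\delta_m(A)^Q$.*

Proof.

We may assume that $\delta=\delta_m(A)>0$ and use (2.1). Taking $p=1$ there gives $\sum w_j\operatorname{Re}s_j=\delta$, and so

$$\sum w_j|s_j-\delta|^2=1-\delta^2 .$$

A left eigenvector for $\lambda_j$ defines a nonzero complex-valued linear form $f_j$ on $\mathbb R^N$ with $f_j(Av)=\lambda_jf_j(v)$. Let $v$ maximize $\prod|f_j(v)|^{w_j}$ over the real unit vectors. The maximum is positive, so no $f_j(v)$ is zero.

Given $p\in\mathcal P_m$, write $p(A)v=\mu v+\nu y$, where $y$ is a real unit vector orthogonal to $v$. Put $a_j=f_j(y)/f_j(v)$. Comparing $v$ with $(v+ty)/\sqrt{1+t^2}$ gives (5.1). Applying $f_j$ to $p(A)v$ gives $p(\lambda_j)=\mu+\nu a_j$. So (2.1) becomes

$$\delta=\mu\delta+\nu\sum_jw_j\operatorname{Re}(s_ja_j). \tag{5.3}$$

By Theorem 5.1 we may replace $s_j$ by $s_j-\delta$ in this sum, and its square is then at most $Q(1-\delta^2)$. The Cauchy-Schwarz inequality gives

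$$\delta^2\le\|p(A)v\|^2\,\big(\delta^2+Q(1-\delta^2)\big).$$

The vector $v$ does not depend on $p$, so this is the first assertion. The second follows from Bernoulli's inequality $1+Q(\delta^{-2}-1)\le\delta^{-2Q}$. ∎

Theorems 4.1 and 5.2 together determine the order of growth of the largest speedup. For $m\ge3$,

$$(4/3)^{\lfloor(m-1)/2\rfloor}\ <\ \sup_A\frac{\log\psi_m(A)}{\log\delta_m(A)}\ \le\ 23^{m+1}, \tag{5.4}$$

where the supremum is over the real nonsingular matrices of all orders with $0<\delta_m(A)<1$. The upper bound concerns the factor in (1.1). It places no restriction on the asymptotic rate of an individual sequence of residuals.

The case $\delta_m(A)=1$ of Theorem 5.2 is essentially Zenger's lemma. It says that eigenvalues which make a normal matrix stall make every matrix stall. Thus nonnormality can greatly relieve a near stall caused by the eigenvalues, but it cannot remove an exact one.

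The next result shows that the residual left by one cycle can gain only a logarithmic factor. This explains why the large speedups occur when $\delta_m(A)$ is close to 1.

**Theorem 5.3.** *For every real nonsingular matrix $A$,*

$$\psi_m(A)\ge\frac{\delta_m(A)}{6+5\log(2m+2)} .$$

Proof.

We repeat the preceding proof, but choose $v$ using the exponents $w_j'=\frac12(w_j+1/d)$. Then (5.3) is unchanged, and (5.1) holds with $w_j'$ in place of $w_j$.

The mean of $\log|1+ta|$ with respect to the Poisson kernel $\sigma/(\pi(\sigma^2+t^2))$ is

$$\log\max_\pm|1\pm i\sigma a|\ge\tfrac12\log(1+\sigma^2|a|^2).$$

The mean of the right side of (5.1) is $\log(1+\sigma)\le\sigma$.

Order the $|a_j|$ increasingly and put $W_j=\sum_{i\ge j}w_i'$. The choice $\sigma=2/|a_j|$, for $a_j\ne0$, gives $|a_j|W_j\le4/\log5<5/2$. Since $w_j'/W_j\le\log(W_j/W_{j+1})$ for $j<d$, and $W_d\ge1/(2d)$, we obtain

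$$\sum_jw_j|a_j|\le5\sum_j\frac{w_j'}{W_j}\le5\,(1+\log2d).$$

Now (5.3) gives $\delta\le(6+5\log2d)\,\|p(A)v\|$, and $d\le m+1$. ∎

## 6. GMRES(m) and Complex Vectors.

The proof of Theorem 3.1 uses the intermediate value theorem, so it applies only to real residuals. We now show that this restriction is necessary. Let $\psi_m^{\mathbb C}(A)$ be the convergence factor when the vectors and polynomials may be complex. The real and complex factors are compared in [3].

**Theorem 6.1.** *For every real nonsingular matrix $A$ we have $\psi_m^{\mathbb C}(A)\ge\delta_m(A)^{6(m+1)}$.*

Proof.

Assume that $\delta=\delta_m(A)>0$, and split each term of (2.1) into two conjugate terms. This gives a formula $\delta p(0)=\sum w_js_jp(\lambda_j)$ with at most $2m+2$ terms, where again $\sum w_j=1$ and $|s_j|=1$. By linearity it holds for complex polynomials.

We follow the proof of Theorem 5.2, maximizing over complex unit vectors. Then (5.1) holds for complex $t$, with $|t|^2$ on the right. In particular, $\sum w_ja_j=0$. Averaging over the circle $|t|=\sigma$ gives

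$$\sum_jw_j\log\max(1,\sigma|a_j|)\le\tfrac12\sigma^2 .$$

Every term on the left is now nonnegative. The choice $\sigma=\sqrt e/|a_j|$ shows that $w_j|a_j|^2\le e$, an estimate of the type found in the complex plank theorem [1]. The rest of the proof is as before, with $Q=6(m+1)$. ∎

Consider the matrices of Theorem 4.2 with the smallest permitted $m$. One cycle reduces the norm of every real residual by a fraction of order at least $q^{-2}$. For the same matrix there is a complex residual whose norm is reduced by a fraction that is only $O(q^3e^{-2q}\log q)$.

## 7. Conclusions.

Normal matrices are not the most favorable real matrices for GMRES(m) among those with given eigenvalues. For real initial vectors, nonnormality can multiply the guaranteed rate of convergence by a factor that is exponential in $m$, and by no more. It cannot remove a stall that is forced by the eigenvalues, and for complex initial vectors the factor is at most linear in $m$.

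Three questions remain open here. The exponential bases in (5.4) do not agree. In Theorem 4.2 a count of $T$ cycles for the normal matrix is replaced by $O(\log^2T)$ cycles, and we have not shown that this is the greatest possible reduction. Finally, we have not controlled the condition numbers of the examples, so we make no claim about their behavior in floating point arithmetic.
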